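\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{{\sf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title{Sums of few squares in polynomial degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the degrees needed to write a nonnegative polynomial with a number of squares that depends only on the number of variables. We show that a nonnegative real polynomial of degree $2d$ in $n$ variables is a sum of $2^n$ squares of rational functions of degree $(2^nd)^{O(n^4)}$. So in every fixed dimension Pfister's theorem holds with polynomial degrees. For rational coefficients and $n \geq 2$ we obtain $2^{n+1}$ squares with an explicit degree bound, by a proof that uses neither the Milnor conjecture nor a Hasse principle.
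\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a polynomial of degree at most $2d$ in the variables $x = (x_1, \ldots, x_n)$, where $n, d \geq 1$. G\"artner, Magron, and Vallentin \cite{GMV} showed that weak membership in the sum-of-squares cone can be decided in polynomial time, and that rational Gram matrices can be computed for polynomials well inside the cone. Such certificates have three limitations. A nonnegative polynomial need not have one. The number of squares grows with the degree \cite{Scheiderer2017}. A rational polynomial can have a real certificate and no rational one \cite{Scheiderer2016}.

Denominators remove all three. By Artin's theorem \cite{Artin} every nonnegative $f$ is a sum of squares of rational functions, and by Pfister's theorem \cite{Pfister} $2^n$ squares suffice over $\R$. Neither theorem says how large the certificate is. This leads to the question:

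\smallskip

\textit{Given a nonnegative polynomial $f$, how large must the degrees of $q \neq 0$ and $p_1, \ldots, p_{2^n}$ be in an identity
\[
q^2 f = p_1^2 + p_2^2 + \cdots + p_{2^n}^2\,?
\]}

We say that a vector or matrix of rational functions has \emph{degree at most $\delta$} if it can be written over a common denominator so that the denominator and all numerators have degree at most $\delta$. We always take $\delta \geq 1$. For a vector $u$ we write $|u|^2 = \sum_i u_i^2$. All constants in $O(\cdot)$ are absolute.

The first theorem gives a polynomial bound in every fixed dimension.

\begin{theorem}
\label{th:real}
Let $f \in \R[x]$ be nonnegative on $\R^n$ and of degree at most $2d$. Then $f = |u|^2$ for a vector $u \in \R(x)^{2^n}$ of degree at most $(2^n d)^{O(n^4)}$.
\end{theorem}

The polynomial may have real zeros, and the bound does not depend on its coefficients. By Tarski's transfer principle the theorem therefore holds over every real closed field. For fixed $n$, the certificate consists of a constant number of polynomials, each with polynomially many coefficients.

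\medskip

Exact computation calls for rational coefficients. For $n = 1$, five squares in $\Q[x]$ suffice by Pourchet's theorem \cite{Pourchet}. For $n \geq 2$ it is known that $2^{n+1}$ squares in $\Q(x)$ suffice, but the proofs are cohomological and give no degree bound. The second theorem provides one.

\begin{theorem}
\label{th:rational}
Let $n \geq 2$, and let $f \in \Q[x]$ be nonnegative on $\R^n$ and of degree at most $2d$. Then $f = |u|^2$ for a vector $u \in \Q(x)^{2^{n+1}}$ of degree at most $2^{(2^n d)^{O(n^5)}}$.
\end{theorem}

This bound is independent of the bit size of $f$, but it is exponential in $d$. We do not know whether it can be made polynomial. Both theorems are existence statements. We do not give a polynomial-time algorithm that finds so few squares, and we do not claim that the exponents are optimal.

\subsection{Structure of the paper}

Section~\ref{sec:fine-print} shows that a case distinction on the signs of many polynomials in $n$ variables costs only a polynomial factor in the degree of a certificate.

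Section~\ref{sec:preparation} assigns signatures to quadratic forms, starting from any choice of signs that has no refutation of low degree. Its main point is that trace forms still have nonnegative signature. The section also recalls the Euler--Jacobi formula and proves a quantitative form of the inductive step in Pfister's theorem.

Theorem~\ref{th:real} is proved in Section~\ref{sec:real}, and Theorem~\ref{th:rational} is deduced from it in Section~\ref{sec:rational}.

\subsection{Related work}

For $n = 2$, Hilbert's method \cite{Hilbert} yields four squares of degree $O(d^2)$; see Blekherman, Sinn, Smith, and Velasco \cite{BSSV} for recent bounds on surfaces. For general $n$, the best published bound we know, even with an unrestricted number of squares, is the tower of five exponentials of Lombardi, Perrucci, and Roy \cite{LPR}. For positive definite forms there are bounds that depend on the minimum on the sphere \cite{Reznick, MagronSafey}. Denominators of degree linear in $n$ can be necessary for quartics \cite{BGP}.

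Pfister's induction absorbs one square at a time. Following the degrees through it (compare Mah\'e \cite{Mahe}) gives a bound that is at least exponential in the number of squares one starts with. We use the same step, but merge whole blocks along a balanced tree. For the cone studied in \cite{GMV} this gives the following, proved in Section~\ref{ssec:merging}.

\begin{corollary}
\label{cor:sos}
If $f \in \R[x]$ is a sum of squares of polynomials of degree at most $d$, then $f = |u|^2$ for a vector $u \in \R(x)^{2^n}$ of degree at most $(d+1)^{O(n^2)}$.
\end{corollary}

Over $\Q$, the bound $2^{n+1}$ is due to Colliot-Th\'el\`ene and Jannsen \cite{CTJ, Jannsen}. Their argument relies on Hasse principles for higher-dimensional fields and, for general $n$, on the Milnor conjecture \cite{Voevodsky}. Section~\ref{sec:rational} derives the bound directly from the real case by Scharlau's transfer \cite{Scharlau}, \cite[Chapter~VII]{Lam}. We have not seen this deduction in the literature. Algorithmic versions of Pourchet's theorem are studied in \cite{KMV, CDFHM}.

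Several ingredients of our proof are borrowed. The rule for combining two cases, and the use of trace forms, Sylvester's law, and Thom's lemma inside certificates, follow \cite{LPR}. Lemma~\ref{lem:thom} is a variant of the generalized Taylor formulas used there. Twisting by products of derivatives comes from sign determination \cite{BKR, BPR}. Section~\ref{sec:real} adapts Khovanskii's elimination by Rolle's theorem \cite{Fewnomials} and his use of the Euler--Jacobi formula for signatures \cite{Khovanskii}. What keeps the degrees polynomial is the use of Forster's theorem \cite{Forster} in Lemma~\ref{lem:count} and the averaging argument of Proposition~\ref{prop:trace}.

\section{Fine print of sign conditions and case distinctions}
\label{sec:fine-print}

Let $\G$ be a finite set of nonzero polynomials in $\R[x]$. A \emph{sign condition} on $\G$ is a map $\sigma \colon \G \to \{\pm 1\}$. For $I \subseteq \G$ put $g_I = \prod_{g \in I} g$ and $\sigma_I = \prod_{g \in I} \sigma(g)$. A \emph{$\sigma$-positive term} is a polynomial $w^2 \sigma_I g_I$ with $w \in \R[x] \setminus \{0\}$. Products of $\sigma$-positive terms are $\sigma$-positive terms.

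A \emph{refutation of degree $\delta$} is a nonempty sum of $\sigma$-positive terms of degree at most $\delta$ that equals zero. We call $\sigma$ \emph{$\delta$-consistent} if it has no such refutation. This property passes to restrictions of $\sigma$.

Warren \cite{Warren} bounded the number of sign conditions that are realized by real points. We need a similar bound for those that are merely consistent. It follows from Forster's lower bound on the sign rank.

\begin{theorem}[\cite{Forster}]
\label{th:forster}
Let $S \in \{\pm 1\}^{M \times N}$, and let $\|S\|$ be its operator norm. Every real matrix whose entries have the signs given by $S$ has rank at least $\sqrt{MN}/\|S\|$.
\end{theorem}

\begin{lemma}
\label{lem:count}
Suppose that $\G$ has at most $s$ elements, all of degree at most $D$. Then at most $(sD+1)^{2n}$ sign conditions on $\G$ are $sD$-consistent.
\end{lemma}

\begin{proof}
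Let $M \geq 1$ be their number, and let $\sigma$ be one of them. No nontrivial nonnegative combination of the polynomials $\sigma_I g_I$ vanishes. By Gordan's theorem there is a linear functional $\ell_\sigma$ on the polynomials of degree at most $sD$ with $\ell_\sigma(\sigma_I g_I) > 0$ for all $I$.

The matrix $(\ell_\sigma(g_I))_{\sigma, I}$ has rank at most $(sD+1)^n$ and sign pattern $S = (\sigma_I)_{\sigma, I}$. It has $N = 2^{|\G|}$ columns. The rows of $S$ are distinct characters of the group of subsets of $\G$, so they are orthogonal and $\|S\| = \sqrt{N}$. Theorem~\ref{th:forster} gives $\sqrt{M} \leq (sD+1)^n$.
\end{proof}

\begin{lemma}
\label{lem:cases}
Let $\G$ be as in Lemma~\ref{lem:count}, let $f \in \G$, and let $\delta \geq sD$. Suppose that no sign condition on $\G$ with $\sigma(f) = -1$ is $\delta$-consistent. Then $fV = U$ for nonzero sums of squares of polynomials $U$ and $V$ of degree at most $(s(sD+1)^{2n} + 1)\,\delta$.
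\end{lemma}

\begin{proof}
Order $\G$ with $f$ first. We build a binary tree whose nodes are sign conditions on initial segments of $\G$. The root is $\sigma(f) = -1$. A $\delta$-consistent node has its two extensions to the next polynomial as children, and all other nodes are leaves. By Lemma~\ref{lem:count} there are at most $s(sD+1)^{2n} + 1$ leaves. Each has a refutation of degree $\delta$.

Consider a node $\sigma$ that branches on $g$, and suppose that its children have refutations of degrees $\delta_1$ and $\delta_2$. Write them as
\[
U + gV = 0, \qquad U' - gV' = 0,
\]
where $U, V, U', V'$ are possibly empty sums of $\sigma$-positive terms. If one of the four sums is empty, then the other sum in the same identity refutes $\sigma$. Otherwise $UV' + U'V = 0$ is a refutation of $\sigma$ of degree $\delta_1 + \delta_2$.

So the root has a refutation $U - fV = 0$ of the stated degree, where $U$ and $V$ are sums of squares. A nonempty sum of nonzero squares does not vanish. Hence $U$ and $V$ are both nonzero.
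\end{proof}

\section{Preparation}
\label{sec:preparation}

\subsection{Signatures for consistent sign conditions}

We work over the field $L = \R(x, \epsilon)$, where $\epsilon = (\epsilon_1, \ldots, \epsilon_n)$ are further variables. Put
\[
H = (2^n d)^n.
\]
A number is \emph{small} if it is at most $H^{O(1)}$. A matrix over $L$ is small if its format and its degree are small. A finite-dimensional $L$-algebra is small if it comes with a basis whose structure constants form a small matrix. Elements, subspaces, linear maps, and quadratic forms are small if their matrices are.

Sums and products of a small number of small matrices are small. By Cramer's rule, so are minors, inverses, and suitable bases of kernels and images. Every construction below nests these operations a bounded number of times, so the constants in the exponent remain absolute.

We order the monomials in $\epsilon$ lexicographically, comparing the exponents of $\epsilon_n$ first and those of $\epsilon_1$ last. For a nonzero $a \in \R[x, \epsilon]$, the \emph{initial coefficient} $\ini(a) \in \R[x]$ is the coefficient of the least such monomial in $a$. It is multiplicative. On $\R(\epsilon)$ the sign of the initial coefficient defines a field ordering with $\epsilon_i > 0$.

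By a \emph{form} we mean a nondegenerate quadratic form over $L$. We write $\varphi \cong \varphi'$ if there is a \emph{small} isometry between $\varphi$ and $\varphi'$. Every small form has a small diagonalization
\[
\varphi \cong \langle a_1, \ldots, a_k \rangle, \qquad a_i \in \R[x, \epsilon] \setminus \{0\}.
\]
Indeed, clear denominators and make a generic real change of basis. Then the leading principal minors $\Delta_0 = 1, \Delta_1, \ldots, \Delta_k$ are nonzero, and one can take $a_i = \Delta_{i-1}\Delta_i$. If $\sigma$ is defined on all $\ini(a_i)$, we put
\[
\sig_\sigma \varphi = \sum_{i=1}^k \sigma(\ini(a_i)).
\]

We say that a statement holds \emph{for consistent $\sigma$} if there are a set $\G$ of small cardinality and small degree, and a small $\delta$, such that it holds for every $\delta$-consistent sign condition on a set containing $\G$. A small number of such statements, with uniform constants, then hold simultaneously.

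\begin{lemma}
\label{lem:inertia}
Let $\langle a_1, \ldots, a_k \rangle \cong \langle b_1, \ldots, b_k \rangle$ be small diagonal forms with polynomial entries. For consistent $\sigma$ they have the same signature.
\end{lemma}

\begin{proof}
Let $\G$ contain the initial coefficients of all entries, and abbreviate $\sigma(\ini(a))$ to $\sigma(a)$. Let $P$ be a small matrix with $\sum_i a_i u_i^2 = \sum_j b_j (Pu)_j^2$ for all $u$. Suppose that the first signature is the larger one. Then the conditions
\[
u_i = 0 \text{ if } \sigma(a_i) = -1, \qquad (Pu)_j = 0 \text{ if } \sigma(b_j) = 1
\]
are fewer than $k$ linear equations. They have a small solution $u \neq 0$ such that $u$ and $v = Pu$ have polynomial entries. We get
\[
\sum_i \sigma(a_i) a_i u_i^2 + \sum_j \sigma(b_j) b_j v_j^2 = 0.
\]
Take the coefficient of the least monomial in $\epsilon$ that occurs in any summand. The result is a refutation of $\sigma$ of small degree.
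\end{proof}

Thus, for consistent $\sigma$, the signature does not depend on the small diagonalization, and it is additive for orthogonal sums. Moreover, a failure of $\sigma(gh) = \sigma(g)\sigma(h)$, or of $\sigma(c) = \operatorname{sign} c$ for a constant $c$, gives a refutation with two terms. Hence, for consistent $\sigma$:
\begin{enumerate}
\item the signature is multiplicative for tensor products;
\item for a form over $\R(\epsilon)$ it is the usual signature;
\item it vanishes on a form with a small totally isotropic subspace of half the dimension, since such a form is $\cong \langle 1, -1, \ldots, 1, -1 \rangle$.
\end{enumerate}

\subsection{Random forms}

We shall average signatures over exponentially many forms, although $\G$ must remain small. The next lemma makes this possible. Its proof is the symmetrization argument of Vapnik and Chervonenkis \cite{VC}.

Let $\pi_1, \ldots, \pi_p$ be probability distributions, each on a finite set of small forms. A \emph{relation} is a random tuple $(\varphi_1, \ldots, \varphi_a, \varphi'_1, \ldots, \varphi'_b)$ in which the law of each component is one of the $\pi_j$, and which always satisfies
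\[
\varphi_1 \perp \cdots \perp \varphi_a \cong \varphi'_1 \perp \cdots \perp \varphi'_b.
\]
The components need not be independent.

\begin{lemma}
\label{lem:sampling}
Consider a small number of distributions and a small number of relations of small length. Let $0 < \eta < 1$ be such that $1/\eta$ is small. Then there are multisets $S_j$ of small cardinality in the support of $\pi_j$ with the following property. For consistent $\sigma$, the averages
\[
\mu(\pi_j) = \frac{1}{|S_j|} \sum_{\varphi \in S_j} \sig_\sigma \varphi
\]
satisfy, for each of the relations,
\[
\Big| \sum_{i} \mu(\text{law of } \varphi_i) - \sum_{i} \mu(\text{law of } \varphi'_i) \Big| \leq \eta.
\]
\end{lemma}

\begin{proof}
Fix a small diagonalization of every form that can occur. Let $h \geq 2$ be a small bound on their dimensions and degrees and on the number and lengths of the relations. Let $S_j$ consist of $m$ independent samples from $\pi_j$. Independently, draw $m$ independent copies of each relation.

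Fix one component of one relation, say with law $\pi_j$. Its copies $\varphi^{(1)}, \ldots, \varphi^{(m)}$ and the members $\psi^{(1)}, \ldots, \psi^{(m)}$ of $S_j$ are independent and identically distributed. Condition on the unordered pairs $\{\varphi^{(l)}, \psi^{(l)}\}$. This fixes the set of at most $2mh$ initial coefficients of their entries. By Lemma~\ref{lem:count}, this set carries at most $(2mh^2+1)^{2n}$ sign conditions that are $2mh^2$-consistent. For each of them,
\[
\sum_{l=1}^m \big(\sig_\sigma \varphi^{(l)} - \sig_\sigma \psi^{(l)}\big)
\]
is a sum of independent symmetric random variables bounded by $2h$. By Hoeffding's inequality, the probability that its absolute value exceeds $m\eta/h$ for one of these sign conditions is at most
\[
2\,(2mh^2+1)^{2n} \exp\big(-m\eta^2/(8h^4)\big).
\]
This is less than $h^{-2}$ for some $m = (nh/\eta)^{O(1)}$.

There are at most $h^2$ components. So we can fix all samples in such a way that, for consistent $\sigma$, the average signature of each component is within $\eta/h$ of the corresponding $\mu(\pi_j)$. By Lemma~\ref{lem:inertia}, the two sides of each sampled copy of a relation have the same signature. Averaging over the copies proves the claim.
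\end{proof}

\subsection{Trace forms}

Let $A$ be a small \'etale $L$-algebra, that is, a finite product of finite field extensions of $L$. For a unit $\kappa \in A$, let $T_A(\kappa)$ be the form $u \mapsto \Tr_{A/L}(\kappa u^2)$, and put $T_A = T_A(1)$. If $\kappa, w, a, b$, and $a+b$ are small units, then $T_A(\kappa w^2) \cong T_A(\kappa)$ and
\begin{equation}
\label{eq:witt}
T_A(\kappa a) \perp T_A(\kappa b) \cong T_A(\kappa (a+b)) \perp T_A(\kappa ab(a+b)),
\end{equation}
because $a(u - bv)^2 + b(u + av)^2 = (a+b)u^2 + ab(a+b)v^2$.

Over an ordered field, Hermite's theorem says that the signature of $T_A(\kappa)$ is the sum of the signs of $\kappa$ at the points of $A$ over the real closure \cite[Chapter~4]{BPR}. A consistent sign condition has no real closure, but the following consequence of Hermite's theorem survives.

\begin{proposition}
\label{prop:trace}
Let $A$ be a small \'etale algebra and $\kappa \in A$ a small unit. For consistent $\sigma$,
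\[
|\sig_\sigma T_A(\kappa)| \leq \sig_\sigma T_A.
\]
\end{proposition}

We need an algebraic version of Thom's lemma, which says that the signs of the derivatives of a polynomial distinguish its real roots. Given units $u_1, \ldots, u_l$, we call an element \emph{$l$-admissible} if it is the product of some of $u_1, \ldots, u_l$ and the square of a small unit.

\begin{lemma}
\label{lem:thom}
Let $Q \in L[t]$ be a small monic polynomial of degree $k \geq 2$, and let $y, y'$ be small roots of $Q$ in a small \'etale algebra $B$. Suppose that $y' - y$ and all
\[
a_j = Q^{(j)}(y), \qquad b_j = Q^{(j)}(y') \qquad (1 \leq j \leq k)
\]
are units. Then there is a small number $r > k$ of small elements $u_1, \ldots, u_r \in B$, with $u_j = a_j b_j$ for $j \leq k$ and $u_r = 0$, such that the following holds for $k < l \leq r$. In every small direct factor of $B$ in which $u_1, \ldots, u_{l-1}$ are units, $u_l$ is a sum of two $(l-1)$-admissible elements.
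\end{lemma}

\begin{proof}
For $0 \leq j \leq k$ expand in the Bernstein basis:
\[
Q^{(j)}\big(y + t(y'-y)\big) = \sum_{i=0}^{k-j} \beta_{j,i} \binom{k-j}{i} t^i (1-t)^{k-j-i}.
\]
Then $\beta_{j,0} = a_j$ and $\beta_{j,k-j} = b_j$ for $j \geq 1$. Differentiation gives
\begin{equation}
\label{eq:bernstein}
(k-j)(\beta_{j,i+1} - \beta_{j,i}) = (y'-y)\,\beta_{j+1,i}.
\end{equation}
For $j \geq 1$ put $s_j[i,i'] = a_j(\beta_{j,i} + \cdots + \beta_{j,i'})$.

Let $j \geq 1$ and $0 < i < k-j$, and put $P = s_{j+1}[0,i-1]$ and $P' = s_{j+1}[i,k-j-1]$. By \eqref{eq:bernstein} we have $P'(\beta_{j,i} - a_j) = P(b_j - \beta_{j,i})$. Therefore
\begin{equation}
\label{eq:z}
z_{j,i} := s_{j+1}[0,k-j-1] \; s_j[i,i] = P' a_j^2 + P u_j.
\end{equation}
After $u_1, \ldots, u_k$ we list, for $j = k-1, \ldots, 1$ in turn, first all $z_{j,i}$ and then all $s_j[i,i']$ with $i < i'$, in order of increasing $i' - i$.

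Suppose that all elements listed so far are units. Each single term $s_j[i,i]$ equals $a_j^2$, or $u_j$, or $z_{j,i}/s_{j+1}[0,k-j-1]$. So it is admissible by the time it is needed. Now \eqref{eq:z} and $s_j[i,i'] = s_j[i,i'-1] + s_j[i',i']$ express the next element as a sum of two admissible ones. The last element is $s_1[0,k-1]$. It vanishes by \eqref{eq:bernstein} for $j = 0$, because $Q(y) = Q(y') = 0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
The trace form of $A[z]/(z^2 \mp \kappa)$ is $\cong T_A \perp T_A(\pm\kappa)$. So it suffices to prove $\sig_\sigma T_A \geq 0$ for every small \'etale algebra $A$. This is clear in dimension one, so let $k = \dim A \geq 2$.

Let $y$ be a generic real linear combination of the basis of $A$, and let $Q$ be its characteristic polynomial. Over an algebraic closure of $L$ we can write $y = (y_1, \ldots, y_k)$. For $1 \leq j \leq k$, each $Q^{(j)}(y_i)$ is a nonzero polynomial in $y_1, \ldots, y_k$. Hence all these $Q^{(j)}(y)$ are units, and $A = L[y]$. Consequently
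\[
A \otimes_L A = A \times B,
\]
where the first factor is the diagonal and $B$ is the factor on which the two copies $y, y'$ of $y$ differ by a unit.

Take $u_1, \ldots, u_r \in B$ from Lemma~\ref{lem:thom}. Then $B = \prod_{k < i \leq r} B_i$, where $B_i$ is the factor on which $u_1, \ldots, u_{i-1}$ are units and $u_i = 0$. It is small, being the intersection of $u_1 \cdots u_{i-1} B$ with the annihilator of $u_i$. We ignore factors that are zero. We apply Lemma~\ref{lem:sampling}, with $\eta = 1/(r^2+2)$, to the relations described below.

\smallskip

Fix $i$ and write $T$ for $T_{B_i}$. For $k \leq l < i$, let $\kappa_l$ be the product of a uniformly random subset of $u_1, \ldots, u_l$, and let $\pi_{i,l}$ be the law of $T(\kappa_l)$. If $v$ is $l$-admissible, then up to $\cong$ the form $T(\kappa_l v)$ also has law $\pi_{i,l}$.

Let $k < l < i$, write $u_l = v + v'$ as in Lemma~\ref{lem:thom}, and put $\lambda = \kappa_{l-1}$. By \eqref{eq:witt},
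\[
T(\lambda) \perp T(\lambda) \perp T(\lambda v) \perp T(\lambda v')
\cong \big(T(\lambda) \perp T(\lambda u_l)\big) \perp \big(T(\lambda) \perp T(\lambda v v' u_l)\big).
\]
The four forms on the left have law $\pi_{i,l-1}$. Exchange the two members of each bracket on the right with probability $1/2$. Then the four forms on the right have law $\pi_{i,l}$. This relation gives $|\mu(\pi_{i,l}) - \mu(\pi_{i,l-1})| \leq \eta$.

For $l = i$ we have $v' = -v$ in $B_i$, so that $T(\lambda v) \perp T(\lambda v') \cong \langle 1, -1, \ldots, 1, -1\rangle$. This relation gives $|\mu(\pi_{i,i-1})| \leq \eta$. Altogether,
\begin{equation}
\label{eq:offdiagonal}
|\mu(\pi_{i,k})| \leq r\eta.
\end{equation}

Finally, let $g \in A$ be the product of a uniformly random subset of $Q'(y), \ldots, Q^{(k)}(y)$. The element $g \otimes g$ equals $g^2$ on the diagonal and $\kappa_k$ on $B$. This gives the relation
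\[
T_A(g) \otimes T_A(g) \cong T_A \perp T_{B_{k+1}}(\kappa_k) \perp \cdots \perp T_{B_r}(\kappa_k).
\]
For consistent $\sigma$, the signature of each sampled form on the left is a square, so their average is nonnegative. By \eqref{eq:offdiagonal} we get $\sig_\sigma T_A \geq -(r^2+1)\eta > -1$. Since $\sig_\sigma T_A$ is an integer, it is nonnegative.
\end{proof}

\subsection{The Euler--Jacobi formula}
\label{ssec:euler-jacobi}

Let $F_1, \ldots, F_m \in L[t_1, \ldots, t_m]$ have degrees at most $D_1, \ldots, D_m \geq 1$. We call this system \emph{regular} if its homogenization to these degrees has exactly $D_1 \cdots D_m$ distinct projective zeros over an algebraic closure, none of them at infinity. Regularity is a Zariski open condition on the coefficients, and it is unaffected by rescaling the equations.

For a regular system, $A = L[t]/(F_1, \ldots, F_m)$ is \'etale and the Jacobian determinant $J$ is a unit of $A$. Put $\rho = \sum_i (D_i - 1)$. We use two classical facts; see \cite[Chapter~5]{GH} and \cite{Khovanskii}.
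\begin{enumerate}
\item The leading forms of the $F_i$ are a regular sequence. So every element of the ideal of degree at most $e$ is a sum of multiples of the $F_i$ of degree at most $e$, and the degree filtration of $A$ has Hilbert series $\prod_i (1 + z + \cdots + z^{D_i - 1})$.
\item (Euler--Jacobi) $\Tr_{A/L}(g/J) = 0$ for every polynomial $g$ of degree less than $\rho$.
\end{enumerate}
Suppose that the coefficients are small, $m \leq n$, and $\rho = O(2^n d)$. By (1), computing in $A$ is linear algebra on polynomials of degree $O(\rho + 1)$. The number of their monomials is small, so $A$ is small.

If moreover $\rho$ is odd, then the polynomials of degree at most $(\rho-1)/2$ span a subspace of half the dimension of $A$ by (1). By (2) it is totally isotropic for $T_A(1/J) \cong T_A(J)$. So for consistent $\sigma$,
\begin{equation}
\label{eq:euler-jacobi}
\sig_\sigma T_A(J) = 0 \qquad \text{if $\rho$ is odd.}
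\end{equation}

\subsection{Merging sums of squares}
\label{ssec:merging}

The first lemma is Pfister's construction of similitudes (see \cite[Chapter~X]{Lam}), with a count of degrees.

\begin{lemma}
\label{lem:similitude}
Let $K$ be a subfield of $\R$, and let $u \in K(x)^{2^m}$ have degree at most $\delta$. There is a skew-symmetric $2^m \times 2^m$ matrix $J_u$ over $K(x)$ of degree $2^{O(m)}\delta$ with $J_u^2 = -(|u|^2 - u_1^2) I$. Hence $S_u = u_1 I + J_u$ satisfies $S_u^\T S_u = S_u S_u^\T = |u|^2 I$.
\end{lemma}

\begin{proof}
For $m = 0$ take $J_u = 0$. For $m > 0$ split $u = (v, w)$ into halves. If $w = 0$, take $J_u = J_v \oplus J_v$. Otherwise take
\[
J_u = \begin{pmatrix} J_v & -S_w^\T \\ S_w & -S_w J_v S_w^\T/|w|^2 \end{pmatrix}.
\]
This matrix is skew-symmetric, and block multiplication gives the required square. Each step multiplies the degree by at most an absolute constant.
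\end{proof}

\begin{lemma}
\label{lem:merge}
Let $u, v \in \R(x)^{2^n}$ have degree at most $\delta$. Then $|u|^2 + |v|^2 = |z|^2$ for a vector $z \in \R(x)^{2^n}$ of degree $2^{O(n)}\delta$.
\end{lemma}

\begin{proof}
We follow the inductive step of Pfister's proof \cite[Chapter~XI]{Lam}. Each of the boundedly many steps below multiplies the degrees by $2^{O(n)}$.

We may assume $u \neq 0$. Put $b = S_u v/|u|^2$ and $c = 1 + |b|^2$, so that $|u|^2 + |v|^2 = |u|^2 c$. It suffices to write $c$ as a sum of $2^n$ squares and to apply $S_u$. Put
\[
w = 1 + b_1^2, \qquad e = |b|^2 - b_1^2, \qquad \text{so that} \quad c = w + e.
\]
If $e = 0$ we are done, so let $e \neq 0$.

Since $J_b^2 = -eI$ and $-e$ is not a square, $\R(x)^{2^n}$ is a vector space over the quadratic extension $\R(x)[J_b]$. Choose a basis over this field among the unit vectors. Let $y_i$ be the projection of its $i$-th member onto the orthogonal complement of the $\R(x)[J_b]$-span of the earlier ones. Each $y_i$ is given directly by Cramer's rule. As $J_b$ is skew-symmetric, the vectors $y_i$ and $J_b y_i$ form an orthogonal basis over $\R(x)$. In this basis the form $|\cdot|^2$ becomes $\psi \perp e\psi$, where $\psi$ is the diagonal form with entries $|y_i|^2$.

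Let $\theta = \psi \perp (-ec)\psi$ and $\beta = b_1 + \sqrt{-1}$. We solve $\theta(\xi) = \beta\tau^2$ over $\C(x)$ by the Tsen--Lang argument. Clearing denominators gives a diagonal equation in $2^n + 1$ unknowns whose coefficients are polynomials of degree at most $\delta' = 2^{O(n)}\delta$. We look for a solution in polynomials of degree at most $E = n2^n\delta'$. Since
\[
\binom{2E + \delta' + n}{n} \Big/ \binom{E+n}{n} \leq \Big(2 + \frac{\delta'}{E}\Big)^n < 2^n + 1,
\]
comparing coefficients gives fewer homogeneous equations than unknowns. So there is a nontrivial complex solution. After dividing by $\tau$ if $\tau \neq 0$, we have a vector $\xi \neq 0$ with $\theta(\xi) \in \{0, \beta\}$.

Write $\xi = \xi_0 + \beta \xi_1$ with $\xi_0, \xi_1$ over $\R(x)$. We have $\beta^2 = 2b_1\beta - w$. Comparing coefficients of $1$ in the basis $1, \beta$ gives $\theta(\xi_0) = w\,\theta(\xi_1)$. With $\xi_0 = (p, q)$ and $\xi_1 = (s, t)$, this reads
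\[
\psi(p) - ec\,\psi(q) - w\,\psi(s) + wec\,\psi(t) = 0.
\]
Because $c - e = w$, this is the same as
\[
\psi(p) + e\,\psi(s + ct) = c\,\big(\psi(s + et) + e\,\psi(q)\big).
\]
The substitution $(s,t) \mapsto (s+ct, s+et)$ is invertible. So $|Z|^2 = c\,|Y|^2$ for vectors $Y, Z \in \R(x)^{2^n}$ that are not both zero. Then $|Y|^2 \neq 0$, and the vector $S_Y Z/|Y|^2$ represents $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sos}]
Factoring a Gram matrix writes $f$ as a sum of at most $(d+1)^n$ squares of polynomials of degree at most $d$. Group them into blocks of $2^n$, padding with zeros, and merge the blocks in pairs by Lemma~\ref{lem:merge}. After at most $n \log_2(d+1)$ rounds one block is left. Each round multiplies the degree by $2^{O(n)}$.
\end{proof}

\section{Proof of Theorem~\ref{th:real}}
\label{sec:real}

We may assume $f \neq 0$. We construct small \'etale algebras $A_1, \ldots, A_n$ such that, for consistent $\sigma$ with $\sigma(f) = -1$, the numbers $N_j = \sig_\sigma T_{A_j}$ satisfy
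\begin{equation}
\label{eq:chain}
2 \leq N_1 \leq N_2 \leq \cdots \leq N_n = 0.
\end{equation}

\smallskip

\emph{The algebras.} In new variables $t = (t_1, \ldots, t_n)$ put
\[
D_1 = 2d, \qquad G_1 = 1 + \sum_{i=1}^n t_i^{2d}, \qquad F_1 = f(t) + \epsilon_1 G_1.
\]
Given $F_1, \ldots, F_j$, put $\rho_j = \sum_{i \leq j}(D_i - 1)$ and $J_j = \det(\partial F_a/\partial t_b)_{a,b \leq j}$. For $j < n$ define
\[
D_{j+1} = \rho_j + 1, \quad G_{j+1} = (n t_{j+1})^{D_{j+1}} - 1, \quad F_{j+1} = t_{j+1} J_j + \epsilon_{j+1} G_{j+1}.
\]
Then $\rho_j = 2^{j-1}(2d-1)$. The polynomial $F_j$ has degree at most $D_j$ in $t$ and at most $2^{j-1}$ in $\epsilon$, and it involves only $\epsilon_1, \ldots, \epsilon_j$.

Let $\mathcal{F}_j$ be the system $F_1, \ldots, F_j$ in the unknowns $t_1, \ldots, t_j$, where we substitute $t_i = x_i$ for $i > j$. We claim that it is regular.

The corresponding system $G_1, \ldots, G_j$ is regular. It has no zeros at infinity. Its last $j-1$ equations have simple roots with $|t_i| = 1/n$, and at these roots the first equation says that $t_1^{2d}$ equals a nonzero element. Suppose now that $F_1, \ldots, F_{i-1}, G_i, \ldots, G_j$ is regular. Replace $G_i$ by $F_i/\epsilon_i$. The result is the generic point of a line through the previous system, because $\epsilon_i$ occurs nowhere else. So it is regular too, and the claim follows by induction.

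Let $A_j$ be the algebra of $\mathcal{F}_j$. It is small and \'etale by Section~\ref{ssec:euler-jacobi}.

\smallskip

\emph{The inequality $N_1 \geq 2$.} Consider $P(t_1) = (t_1 - x_1) F_1(t_1, x_2, \ldots, x_n)$. It is separable of degree $2d+1$. Its leading coefficient is $\lambda = f_0 + \epsilon_1$, where $f_0$ is the coefficient of $x_1^{2d}$ in $f$. Since $f$ is nonnegative, $f_0 \geq 0$ and hence $\ini(\lambda) > 0$.

Let $A = L[t_1]/(P)$. We have $\Tr(t_1^i/P') = 0$ for $i < 2d$ and $\Tr(t_1^{2d}/P') = 1/\lambda$. Therefore $T_A(1/P') \cong \langle \lambda, 1, -1, \ldots, 1, -1 \rangle$, which has signature $1$. On the other hand $A = L \times A_1$, so
\[
T_A(1/P') \cong \langle F_1(x) \rangle \perp T_{A_1}(\kappa)
\]
for a small unit $\kappa$. Since $\ini(F_1(x)) = f$ and $\sigma(f) = -1$, we get $\sig_\sigma T_{A_1}(\kappa) = 2$. Proposition~\ref{prop:trace} gives $N_1 \geq 2$.

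\smallskip

\emph{The inequality $N_j \leq N_{j+1}$.} Consider the system
\[
F_1, \ \ldots, \ F_j, \ (t_{j+1} - x_{j+1}) F_{j+1}
\]
in the unknowns $t_1, \ldots, t_{j+1}$, with $t_i = x_i$ for $i > j+1$. Its projective zeros are those of $\mathcal{F}_j$, placed on the hyperplane $t_{j+1} = x_{j+1}$, and those of $\mathcal{F}_{j+1}$. The two sets are disjoint, because the coefficients of $\mathcal{F}_{j+1}$ do not involve $x_{j+1}$. So the system is regular, with algebra $A_j \times A_{j+1}$ and with $\rho = 2\rho_j + 1$.

Its Jacobian determinant is $J_j F_{j+1}$ on $A_j$, and a small unit $\kappa$ on $A_{j+1}$. By \eqref{eq:euler-jacobi} and Proposition~\ref{prop:trace},
\[
|\sig_\sigma T_{A_j}(J_j F_{j+1})| = |\sig_\sigma T_{A_{j+1}}(\kappa)| \leq N_{j+1}.
\]
It remains to see that the left-hand side is $N_j$. In $A_j$ we have
\[
J_j F_{j+1} = x_{j+1} J_j^2 + \epsilon_{j+1} J_j G_{j+1}.
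\]
After clearing denominators, the matrix of $T_{A_j}(J_jF_{j+1})$ is therefore $M_0 + \epsilon_{j+1} M_1$. Here $M_0$ and $M_1$ have entries in $\R[x, \epsilon_1, \ldots, \epsilon_j]$, and $M_0$ is a matrix of $T_{A_j}(x_{j+1}J_j^2) \cong \langle x_{j+1} \rangle \otimes T_{A_j}$. After a real change of basis, the leading principal minors of $M_0$ are nonzero. Those of $M_0 + \epsilon_{j+1}M_1$ then have the same initial coefficients. Hence
\[
\sig_\sigma T_{A_j}(J_j F_{j+1}) = \sigma(x_{j+1})\, N_j.
\]

\smallskip

\emph{The equality $N_n = 0$.} The algebra $A_n$ is defined over $\R(\epsilon)$. So $N_n$ is the usual signature of its trace form. By Hermite's theorem, this is the number of zeros of $\mathcal{F}_n$ over the real closure $R$ of $\R(\epsilon)$. By the transfer principle $f$ is nonnegative on $R^n$. Thus $F_1$ is positive on $R^n$, and there are no such zeros.

\smallskip

\emph{Conclusion.} The chain \eqref{eq:chain} is contradictory. So there are a set $\G \ni f$ and a number $\delta$ such that no sign condition on $\G$ with $\sigma(f) = -1$ is $\delta$-consistent, and the cardinality of $\G$, its degrees, and $\delta$ are all $H^{O(1)}$. After enlarging $\delta$ if necessary, Lemma~\ref{lem:cases} gives nonzero sums of squares $U, V$ of degree $H^{O(n)}$ with $fV = U$.

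The product $UV$ is a sum of squares of polynomials of degree $H^{O(n)}$. By Corollary~\ref{cor:sos}, $UV = |z|^2$ for a vector $z \in \R(x)^{2^n}$ of degree $H^{O(n^3)} = (2^n d)^{O(n^4)}$. Then $f = |z/V|^2$. \qed

\section{Proof of Theorem~\ref{th:rational}}
\label{sec:rational}

We may assume $f \neq 0$. Let $\delta$ be the bound of Theorem~\ref{th:real}. Consider the equation $q^2 f = p_1^2 + \cdots + p_{2^n}^2$ for polynomials of degree at most $\delta$, normalized so that the squares of the coefficients of $q$ sum to $1$. This is a system of quadratic equations over $\Q$ in
\[
M \leq (2^n+1)(\delta+1)^n = (2^n d)^{O(n^5)}
\]
unknowns, and it has a real solution. Every such system has a solution in a number field $K \subset \R$ of degree $m \leq 2^{O(M)}$; see \cite[Chapters~12 and~13]{BPR}.

By Lemma~\ref{lem:similitude} there is a matrix $S$ over $K(x)$, of degree $2^{O(n)}\delta$, with $S^\T S = fI$. So
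\[
\Lambda = \{(Sy, y) : y \in K(x)^{2^n}\} \subseteq W = K(x)^{2^{n+1}}
\]
is a totally isotropic subspace of half the dimension for the form
\[
\varphi(z, y) = |z|^2 - f|y|^2.
\]
We now descend to $\Q(x)$ by Scharlau's transfer.

Choose $\alpha \neq 0$ with $K = \Q(\alpha)$, let $P$ be its monic minimal polynomial, and put $a = -P(0)$. If $m$ is even, we can arrange that $a > 0$. Indeed, $P$ has a real root and hence at least two, and it is negative between the two largest. Subtract from $\alpha$ a rational number that lies between them.

Let $s \colon K \to \Q$ be the linear map with $s(1) = 1$ and $s(\alpha^j) = 0$ for $0 < j < m$. Then $s(\alpha^m) = a$. For the nondegenerate bilinear form $s(\gamma\gamma')$ on $K$, the subspace
\[
E = \operatorname{span}_\Q\{\alpha^j : 0 < j < m/2\}
\]
is totally isotropic, and $E^\perp = \operatorname{span}_\Q\{\alpha^j : 0 \leq j \leq m/2\}$. The form induced on $E^\perp/E$ is $\langle 1 \rangle$ if $m$ is odd, and $\langle 1, a \rangle$ if $m$ is even.

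Extend $s$ to a $\Q(x)$-linear map $K(x) \to \Q(x)$. Regard $W = \Q(x)^{2^{n+1}} \otimes_\Q K$ as a vector space over $\Q(x)$ with the nondegenerate form $s \circ \varphi$. The subspaces $\Lambda$ and $\mathcal{E} = \Q(x)^{2^{n+1}} \otimes_\Q E$ are totally isotropic, and $\Lambda^\perp = \Lambda$. Hence
\[
\begin{split}
\dim(\Lambda \cap \mathcal{E}^\perp) &= \dim W - \dim(\Lambda + \mathcal{E}) \\
&= \tfrac{1}{2}\dim W - \dim \mathcal{E} + \dim(\Lambda \cap \mathcal{E}) > \dim(\Lambda \cap \mathcal{E}).
\end{split}
\]

Write $S = S_0/q_0$ with polynomials over $K$, and let $e_i$ be the unit vectors. The space $\Lambda$ is spanned over $\Q(x)$ by the vectors $\alpha^j(S_0 e_i, q_0 e_i)$, whose coordinates are polynomials over $\Q$ of degree $2^{O(n)}\delta$. By Cramer's rule, $\Lambda \cap \mathcal{E}^\perp$ has a basis of vectors of degree $m\,2^{O(n)}\delta$. One of them lies outside $\mathcal{E}$, and its image in $\mathcal{E}^\perp/\mathcal{E}$ is a nonzero isotropic vector.

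If $m$ is even, this gives vectors $z_0, y_0, z_1, y_1 \in \Q(x)^{2^n}$, not all zero, with
\[
|z_0|^2 + a|z_1|^2 = f\,\big(|y_0|^2 + a|y_1|^2\big).
\]
If $m$ is odd, the same holds with $z_1 = y_1 = 0$, and we replace $a$ by $1$.

By Lagrange's theorem, $a$ is a sum of $4 \leq 2^n$ rational squares. So Lemma~\ref{lem:similitude} gives a rational matrix $C$ with $C^\T C = aI$. Put $Z = (z_0, Cz_1)$ and $Y = (y_0, Cy_1)$. Then $|Z|^2 = f|Y|^2$, and $Y \neq 0$ because $Y$ and $Z$ are not both zero. The vector
\[
u = S_Y Z/|Y|^2 \in \Q(x)^{2^{n+1}}
\]
satisfies $|u|^2 = f$. Its degree is $m\,2^{O(n)}\delta \leq 2^{(2^n d)^{O(n^5)}}$. \qed

\begin{thebibliography}{99}

\bibitem{Artin} E.~Artin, \emph{\"Uber die Zerlegung definiter Funktionen in Quadrate}, Abh. Math. Sem. Univ. Hamburg \textbf{5} (1927).

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in real algebraic geometry}, second edition, Springer, 2006.

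\bibitem{BKR} M.~Ben-Or, D.~Kozen, and J.~Reif, \emph{The complexity of elementary algebra and geometry}, J. Comput. System Sci. \textbf{32} (1986).

\bibitem{BGP} G.~Blekherman, J.~Gouveia, and J.~Pfeiffer, \emph{Sums of squares on the hypercube}, Math. Z. \textbf{284} (2016).

\bibitem{BSSV} G.~Blekherman, R.~Sinn, G.~G.~Smith, and M.~Velasco, \emph{Nonnegativity certificates on real algebraic surfaces}, arXiv:2409.08834.

\bibitem{CTJ} J.-L.~Colliot-Th\'el\`ene and U.~Jannsen, \emph{Sommes de carr\'es dans les corps de fonctions}, C. R. Acad. Sci. Paris S\'er. I \textbf{312} (1991).

\bibitem{CDFHM} T.~Cortadellas Ben\'itez, C.~D'Andrea, A.~B.~de Felipe, J.~Hurtado, and E.~Montoro, \emph{On the effective Pourchet's theorem}, arXiv:2511.11783.

\bibitem{Forster} J.~Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. \textbf{65} (2002).

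\bibitem{GMV} N.~G\"artner, V.~Magron, and F.~Vallentin, \emph{Sums of squares in polynomial time}, arXiv:2606.25118.

\bibitem{GH} P.~Griffiths and J.~Harris, \emph{Principles of algebraic geometry}, Wiley, 1978.

\bibitem{Hilbert} D.~Hilbert, \emph{\"Uber tern\"are definite Formen}, Acta Math. \textbf{17} (1893).

\bibitem{Jannsen} U.~Jannsen, \emph{Hasse principles for higher-dimensional fields}, Ann. of Math. \textbf{183} (2016).

\bibitem{Khovanskii} A.~G.~Khovanskii, \emph{Index of a polynomial vector field}, Funct. Anal. Appl. \textbf{13} (1979).

\bibitem{Fewnomials} A.~G.~Khovanskii, \emph{Fewnomials}, American Mathematical Society, 1991.

\bibitem{KMV} P.~Koprowski, V.~Magron, and T.~Vaccon, \emph{Pourchet's theorem in action: decomposing univariate nonnegative polynomials as sums of five squares}, Proceedings of ISSAC 2023.

\bibitem{Lam} T.~Y.~Lam, \emph{Introduction to quadratic forms over fields}, American Mathematical Society, 2005.

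\bibitem{LPR} H.~Lombardi, D.~Perrucci, and M.-F.~Roy, \emph{An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem}, Mem. Amer. Math. Soc. \textbf{263} (2020).

\bibitem{MagronSafey} V.~Magron and M.~Safey El Din, \emph{On exact Reznick, Hilbert--Artin and Putinar's representations}, J. Symbolic Comput. \textbf{107} (2021).

\bibitem{Mahe} L.~Mah\'e, \emph{Level and Pythagoras number of some geometric rings}, Math. Z. \textbf{204} (1990).

\bibitem{Pfister} A.~Pfister, \emph{Zur Darstellung definiter Funktionen als Summe von Quadraten}, Invent. Math. \textbf{4} (1967).

\bibitem{Pourchet} Y.~Pourchet, \emph{Sur la repr\'esentation en somme de carr\'es des polyn\^omes \`a une ind\'etermin\'ee sur un corps de nombres alg\'ebriques}, Acta Arith. \textbf{19} (1971).

\bibitem{Reznick} B.~Reznick, \emph{Uniform denominators in Hilbert's seventeenth problem}, Math. Z. \textbf{220} (1995).

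\bibitem{Scharlau} W.~Scharlau, \emph{Zur Pfisterschen Theorie der quadratischen Formen}, Invent. Math. \textbf{6} (1969).

\bibitem{Scheiderer2016} C.~Scheiderer, \emph{Sums of squares of polynomials with rational coefficients}, J. Eur. Math. Soc. \textbf{18} (2016).

\bibitem{Scheiderer2017} C.~Scheiderer, \emph{Sum of squares length of real forms}, Math. Z. \textbf{286} (2017).

\bibitem{VC} V.~N.~Vapnik and A.~Ya.~Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. \textbf{16} (1971).

\bibitem{Voevodsky} V.~Voevodsky, \emph{Motivic cohomology with $\mathbb{Z}/2$-coefficients}, Publ. Math. IH\'ES \textbf{98} (2003).

\bibitem{Warren} H.~E.~Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. \textbf{133} (1968).

\end{thebibliography}

\end{document}
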